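# Runaway Hidden Units and Coordinate-Dependent Learning Curves in Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a soft committee machine with $K$ hidden units learns a noisy teacher of the same size, annealed natural gradient descent attains the generalization error $K\sigma^2/2\alpha$. We ask what replaces this law when the student is wider than the teacher. We study the order parameter equations for error-function networks in the limit of large input dimension, with learning rate $1/\alpha$. For open sets of late-time initial conditions, we prove that surplus units form $p$ cancelling pairs whose weights diverge as $\sqrt{2\ln\alpha}$, while the error decays as $(K-p)\sigma^2/2\alpha$. Different values of $p$ can occur for the same task. Although the learning rate vanishes, the prefactor depends on the coordinates: a family of reparametrizations, indexed by $\kappa\ge0$, replaces $K-p$ by $K-(1-\kappa)p$. The geodesically corrected algorithm corresponds to $\kappa=1$. For it, no schedule and no initial condition give a prefactor below $K/2$.

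## I. Introduction

Natural gradient descent (NGD) trains a model on-line by multiplying each stochastic gradient by the inverse Fisher information matrix [1]. Its search direction does not depend on the parametrization. In a regular, realizable problem it is also asymptotically efficient under suitable annealing.

Rattray and Saad [2] (see also [3]) applied the statistical mechanics formalism of Saad and Solla [4] to NGD in soft committee machines. For an isotropic teacher with as many hidden units as the student, $M=K$, they found
$$\epsilon_g\sim\frac{\epsilon_0\sigma^2}{\alpha},\qquad \epsilon_0=\frac K2. \tag{1}$$
Here $\sigma^2$ is the output noise variance, $\alpha$ is the number of examples per input dimension, and the learning rate is $1/\alpha$. The prefactor counts parameters and makes no reference to coordinates.

Does the prefactor still count parameters, and is it still independent of coordinates, when $K>M$? The over-realizable example in [2] has one surplus unit. With two surplus units a new possibility appears: they can carry opposite weights $\pm u$ and cancel, whatever $u$ is. The Fisher matrix is then singular on a continuum of optimal networks.

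Singularities of this kind are known to change Bayesian learning curves [5] and to slow gradient descent [6,7]. Studies of NGD near singularities have found that it largely avoids this slowing [7,8]. For gradient descent in over-realizable committee machines, Goldt et al. computed the residual error at a fixed learning rate [9], and Richert et al. found power-law convergence for rescaled outputs [10]. The idea that gradient noise moves the weights along a manifold of minima is familiar for ordinary gradient descent [11].

It is also known that finite steps break the invariance of NGD. Song, Song and Ermon [12] treat this as a discretization error and reduce it by a geodesic correction, which approximates Riemannian stochastic gradient descent [13]. Invariance can fail at singular points themselves [14], but the Fisher matrix is invertible at all times on the solutions studied here. To our knowledge, these works neither determine $\epsilon_0$ for $K\ge M+2$ nor find a dependence on coordinates that survives annealing.

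We show that the answer to both parts of the question is no. Fluctuations drive cancelling pairs to infinity, and in the usual coordinates each such pair contributes as much error as one unit. A change of coordinates can make it contribute as much as any larger number of units. Our theorems concern the order parameter equations, so the input dimension tends to infinity before $\alpha$ does. The main theorem is local, as is the derivation of Eq. (1). It needs no symmetry ansatz and covers every teacher with linearly independent weight vectors.

## II. Natural gradient descent

The inputs $\xi\in\mathbb R^N$ are standard Gaussian. We write $\langle\cdot\rangle$ for the input average and $\|f\|^2=\langle f^2\rangle$. The student and teacher are
$$\phi_J=\sum_{i=1}^K g(x_i),\qquad \phi_B=\sum_{n=1}^M g(B_n\cdot\xi),$$
where $x_i=J_i\cdot\xi$ and $g(x)=\operatorname{erf}(x/\sqrt2)$. The label $\zeta$ equals $\phi_B$ plus independent Gaussian noise of variance $\sigma^2>0$. With $e=\phi_B-\phi_J$, the generalization error is $\epsilon_g=\frac12\|e\|^2$.

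To first order, a change $V=(V_1,\dots,V_K)$ of the weights changes the output by
$$\mathcal TV=\sum_i g'(x_i)\,V_i\cdot\xi .$$
The Fisher matrix is proportional to $A=\mathcal T^*\mathcal T$, and the NGD step is
$$V=\frac\eta N(\zeta-\phi_J)A^{-1}\nabla_J\phi_J .$$
For large $N$, each $V_i$ has length $O(N^{-1/2})$, while its overlaps with the student and teacher vectors are $O(N^{-1})$.

We can run the same algorithm in the coordinates
$$w_i=\frac{J_i}{\sqrt{1+\kappa|J_i|^2}},\qquad \kappa\ge0 .$$
Its step is then $w_i\mapsto w_i+(\partial w_i/\partial J_i)V_i$. Expanding $J_i=w_i(1-\kappa|w_i|^2)^{-1/2}$ gives
$$J_i\mapsto J_i+V_i+\frac\kappa2|V_i|^2J_i+O(N^{-3/2}). \tag{2}$$
The quadratic term is of order $1/N$, so it accumulates over $N$ steps.

The value $\kappa=1$ has a geometric meaning. Let $P$ be the orthogonal projection onto the range of $\mathcal T$. The Christoffel symbols of the Fisher metric satisfy
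$$\mathcal T\,\Gamma(V,V)=P\sum_i g''(x_i)(V_i\cdot\xi)^2 .$$
If the $V_i$ are orthogonal to all student vectors, then $P$ annihilates $g''(x_i)[(V_i\cdot\xi)^2-|V_i|^2]$. Since $g''(x)=-xg'(x)$, we obtain $\Gamma(V,V)_i=-|V_i|^2J_i$. The geodesically corrected step $V-\frac12\Gamma(V,V)$ of [12] is therefore Eq. (2) with $\kappa=1$.

## III. Statistical mechanics framework

The order parameters are $Q_{ij}=J_i\cdot J_j$, $R_{in}=J_i\cdot B_n$ and $T_{nl}=B_n\cdot B_l$. Define the mean direction $D$ and the noise matrix $\Sigma$ by
$$\mathcal TD=Pe,\qquad \Sigma=\Omega^{-1}\upsilon\,\Omega^{-1},$$
$$\Omega_{ij}=\langle g'(x_i)g'(x_j)\rangle,\qquad \upsilon_{ij}=\langle(\sigma^2+e^2)g'(x_i)g'(x_j)\rangle .$$
The mean of $V_i$ is $\eta D_i/N$. The mean of $V_i\cdot V_j$ is $\eta^2\Sigma_{ij}/N$ to leading order. Averaging Eq. (2) as in [2,4] gives
$$\frac{dR_{in}}{d\alpha}=W_i\cdot B_n,\qquad \frac{dQ_{ij}}{d\alpha}=W_i\cdot J_j+W_j\cdot J_i+\eta^2\Sigma_{ij}, \tag{3}$$
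where
$$W_i=\eta D_i+\frac\kappa2\eta^2\Sigma_{ii}J_i .$$
For $\kappa=0$ these are the equations of [2].

All our results are statements about Eq. (3). Its state space consists of the overlaps for which the $K+M$ vectors are linearly independent, and the right-hand side is a smooth function of the overlaps there. A *schedule* is any continuous function $\eta(\alpha)\ge0$.

The drift changes $\epsilon_g$ at the rate $-\langle e\,\mathcal TW\rangle$. By Gaussian integration by parts, the added covariance changes it at the rate $\frac14\eta^2\sum_{ij}\Sigma_{ij}\langle\partial_{x_i}\partial_{x_j}e^2\rangle$. Using $g''=-xg'$ again, we find
$$\frac{d\epsilon_g}{d\alpha}=-\eta\|Pe\|^2+\frac{\eta^2}2\Big[\operatorname{tr}(\Omega^{-1}\upsilon)-(1-\kappa)\sum_i\Sigma_{ii}\langle e\,g''(x_i)\rangle\Big]. \tag{4}$$
This gives a global benchmark.

**Proposition.** *For $\kappa=1$, every solution under every schedule satisfies*
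$$\frac1{\epsilon_g(\alpha)}\le\frac1{\epsilon_g(\alpha_0)}+\frac{2(\alpha-\alpha_0)}{K\sigma^2},\qquad \alpha\ge\alpha_0 .$$

*Proof.* We have $\|Pe\|^2\le2\epsilon_g$ and $\upsilon\ge\sigma^2\Omega$. Hence
$$\frac{d\epsilon_g}{d\alpha}\ge-2\eta\epsilon_g+\frac12\eta^2K\sigma^2\ge-\frac{2\epsilon_g^2}{K\sigma^2}.$$
Integration gives the claim. ∎

The geodesic algorithm thus has $\epsilon_0\ge K/2$, however small the teacher is. Near a regular optimum the last term of Eq. (4) is negligible, because $\Sigma$ is bounded and $e\to0$. Near a singular optimum $\Sigma$ diverges, and that term can contribute to $\epsilon_0$.

## IV. Asymptotic results for over-realizable tasks

### A. Arrangement of the hidden units

Write $K=M+r+2p$ with $r,p\ge0$, and divide the student vectors into three groups:

- $M$ *matched units* $B_n+m_n$, for $1\le n\le M$;
- $r$ *small units* $m_0+s_i$, with $\sum_i s_i=0$;
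- $p$ *pairs* $v_a\pm u_a$.

This is an invertible affine change of variables. The vector $m_0$ is absent if $r=0$, and the $s_i$ are absent if $r\le1$. The first two groups form the *core*.

For each pair write $v=\beta u+v^\perp$ with $v^\perp\perp u$, and set
$$U=|u|^2,\qquad \mu=|v^\perp|^2,\qquad b=\frac\beta{\sqrt\mu},\qquad X=\frac{8\alpha\mu}{\pi\sigma^2\sqrt{1+2U}} .$$
When $b=0$ and $\mu$ is small, the mean square output of the pair is approximately $\sigma^2X/\alpha$.

Let $h_a$ be the distance from $u_a$ to the span of the teacher vectors and the other $u_{a'}$. Define
$$\tau=\sum_a h_a^{-2},\qquad \rho=\alpha^{-1/3}+\sum_a\mu_a .$$

The core is described by the Gram matrix $Z$ of the vectors $B_n$, $\hat m_n=\alpha^{1/2}m_n$ and $\hat s_i=\alpha^{1/6}s_i$. Let $Z_*$ be its value when these three families are mutually orthogonal and
$$\hat m_n\cdot\hat m_l=\sigma^2(\Omega_*^{-1})_{nl},\qquad \hat s_i\cdot\hat s_j=\gamma\,\Pi_{ij},\qquad \gamma^3=\frac{3\pi\sigma^2r}{r-2}. \tag{5}$$
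Here $\Pi_{ij}=\delta_{ij}-1/r$, so for $r\ge3$ the $\hat s_i$ form a regular simplex. The matrix $\Omega_*$ is the Gram matrix of the functions $g'(B_n\cdot\xi)$, together with the constant $rg'(0)$, indexed by $0$, when $r\ge1$.

### B. The learning curve

**Theorem 1.** *Let $\sigma>0$, $\kappa\ge0$ and $K=M+r+2p$ with $r\ne2,4$. For every $L>1$ there is an $\varepsilon>0$ with the following property. Suppose that at some time $\alpha_0$*
$$\rho<\varepsilon,\qquad L^{-1}<X_a<L,\qquad |b_a|<L,\qquad \tau+|Z-Z_*|<\begin{cases}L,&r\le1,\\ \varepsilon,&r\ge3.\end{cases} \tag{6}$$
*Then the solution of Eq. (3) with $\eta=1/\alpha$ exists for all $\alpha\ge\alpha_0$, $Z\to Z_*$, and*
$$\lim_{\alpha\to\infty}\alpha\,\epsilon_g=\frac{\sigma^2}2\big[K-(1-\kappa)p\big]. \tag{7}$$
*Each of the $2p$ paired units diverges, with*
$$\frac{Q_{ii}}{\ln\alpha}\to2\quad(\kappa=0),\qquad \frac{\ln Q_{ii}}{\ln\alpha}\to\frac{2\kappa}{1+\kappa}\quad(\kappa>0). \tag{8}$$

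The proof is in Appendix B. Conditions (6) define an open set. It is nonempty for large $\alpha_0$: take $Z=Z_*$, $X_a=1$ and $U_a=\ln\alpha_0$, with all $u_a,v_a$ orthogonal to each other, to the core and to the teacher.

The theorem has three consequences.

1. **The prefactor need not count parameters.** For ordinary NGD, taking $r\le1$ gives
$$\epsilon_0=\frac12\Big\lceil\frac{K+M}2\Big\rceil .$$
For $K\ge M+2$ this is smaller than anything the geodesic algorithm can attain. The accompanying growth law $|J_i|\sim\sqrt{2\ln\alpha}$ involves neither the teacher nor the noise level.

2. **The prefactor is not determined by the task.** For $M=1$ and $K=4$, ordinary NGD has $\epsilon_0=3/2$ on one open set of initial conditions and $\epsilon_0=2$ on another.

3. **The prefactor depends on the coordinates.** If $p\ge1$, varying $\kappa$ produces every value $\epsilon_0\ge(K-p)/2$. Any two values of $\kappa$ can be compared from a common initial condition, by using the smaller of their two values of $\varepsilon$.

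### C. Paired minima

For $r\le1$ and $p\ge1$, call a configuration a *paired minimum* if all $m_n$ and $v_a$ vanish and the $B_n,u_a$ are linearly independent. Such a network has zero error.

Theorem 1 applies near every paired minimum, however short the $u_a$ are. It suffices that $\alpha_0$ be large, that the $m_n$ and $v_a$ be $O(\alpha_0^{-1/2})$, and that $|v_a^\perp|$ be of that order. This is the usual size of fluctuations at learning rate $1/\alpha_0$. Changing the schedule cannot give both convergence to such a minimum and the optimal rate.

**Theorem 2.** *Let $\sigma>0$ and $\kappa\ge0$. Under no schedule does a solution have both $\epsilon_g=O(1/\alpha)$ and overlaps converging to those of a paired minimum. For $\eta=1/\alpha$, no solution converges to a paired minimum.*

The mechanism is visible in an isolated pair with $b=0$. Its output is approximately $2g'(u\cdot\xi)\,v\cdot\xi$, so the Fisher information about $u$ is of the same order as the error, namely $1/\alpha$. Inverting it produces fluctuations of order one in $u$ per unit of $t=\ln\alpha$. If we omit the interactions and remainders, which are controlled in the appendices, then
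$$\frac{dX}{dt}=-X+2-(1-\kappa)\Big(1+\frac1U\Big),\qquad \frac{dU}{dt}=\frac{(1+\kappa U)(2+1/U)}X .$$
The constant $2$ in the first equation counts the two units. The term after it comes from the last term of Eq. (4). Random increments lengthen $u$, which narrows the slab of inputs on which the pair makes errors. For $\kappa=0$ and large $U$, this removes exactly the contribution of one unit.

## V. Conclusion

In the thermodynamic limit, annealed NGD can learn an over-realizable rule at the rate $1/\alpha$ while its weights diverge. On the open sets described here, the prefactor depends on the number of runaway pairs and on the coordinates. The usual coordinates outperform the geodesic correction on these sets whenever there is at least one pair.

We have not classified all attractors, and we have not determined which is reached from a random initialization. The simplex argument degenerates for $r=4$, and that case remains open. So does the limit $\alpha\to\infty$ at fixed $N$.

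## Appendix A: The Fisher information near the singular set

Only overlaps matter, so at each instant we realize the vectors in $\mathbb R^{K+M+1}$. Positive constants $c,C$ may depend on $K,T,\sigma,\kappa$, and $\asymp$ denotes comparability up to such constants.

We use two facts about polynomials of degree at most three under a centered Gaussian measure. Their $L^2$, $L^4$ and $L^8$ norms are comparable. Also, a product of two or three linear forms and its top Hermite component both have norm comparable to the product of the norms of the factors. These facts follow by whitening and compactness, so the constants do not depend on the covariance.

For $x=u\cdot\xi$ define the tilted average
$$\langle f\rangle_u=\sqrt{1+2U}\,\langle e^{-x^2}f\rangle,\qquad\text{so that}\qquad \|g'(x)f\|^2=\frac{2\langle f^2\rangle_u}{\pi\sqrt{1+2U}} .$$
This is a Gaussian average in which $x$ has variance $\lambda=U/(1+2U)$ and the directions orthogonal to $u$ are unchanged. For $V=\theta u+V^\perp$ put
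$$|V|_u^2=\langle(V\cdot\xi)^2\rangle_u=\lambda\theta^2+|V^\perp|^2 .$$

### 1. Separation of the groups

Let $\mathcal H(u)$ be the space of functions $g'(u\cdot\xi)q(\xi)$, where $q$ is a polynomial of degree at most three.

**Lemma 1.** *Suppose $u$ has distance $h\ge h_0>0$ from the span of $c_1,\dots,c_k$. If $f\in\mathcal H(u)$ and $\tilde f\in\sum_j\mathcal H(c_j)$, then*
$$|\langle f\tilde f\rangle|\le\vartheta(h_0)\|f\|\|\tilde f\|,$$
*where $\vartheta(h_0)<1$, and $\vartheta(h_0)\to0$ as $h_0\to\infty$.*

*Proof.* Rotate so that the $c_j$ have first component zero and $u$ has first component $h$. Then $x=h(\xi_1-\xi_*)$, where $\xi_*$ is a linear function of the other coordinates. The function $\tilde f$ is a polynomial of degree at most three in $\xi_1$.

Fix the other coordinates. In $L^2$ of $\xi_1$, consider the largest cosine between $g'(x)q(\xi_1)$ and $\tilde q(\xi_1)$, where $q,\tilde q$ have degree at most three. It is continuous in $(h,\xi_*)$. It is less than one because the two spaces meet only at zero.

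For $|\xi_*|\le\Delta$ and $h\ge1$, write $q$ as a polynomial in $x$ with a unit coefficient vector. Then $g'(x)q$ has squared norm at least $c_\Delta/h$, and its inner products with $1,\xi_1,\xi_1^2,\xi_1^3$ are $O(1/h)$. The cosine is therefore $O_\Delta(h^{-1/2})$.

Under $\langle\cdot\rangle_u$, the variable $\xi_*=\xi_1-x/h$ has variance at most $2+h_0^{-2}$. By the Cauchy–Schwarz and Chebyshev inequalities, the set $|\xi_*|>\Delta$ carries a fraction at most $C(2+h_0^{-2})^{1/2}/\Delta$ of $\|f\|^2$.

Now project $f$ onto the cubic polynomials in $\xi_1$, separately for each value of the other coordinates. Choosing $\Delta$ so that the fraction above is below $1/2$ gives $\vartheta<1$. Letting $h_0\to\infty$ and then $\Delta\to\infty$ gives the second claim. ∎

Put $\mathcal H_0=\mathcal H(0)+\sum_n\mathcal H(B_n)$, a direct sum by Lemma 1, and put $\mathcal H_a=\mathcal H(u_a)$ for $a\ge1$. For $f_a\in\mathcal H_a$, the lemma bounds each $\|f_a\|$ with $a\ge1$ by a multiple of $\|\sum f_a\|$. The triangle inequality then bounds $\|f_0\|$. Thus
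$$\Lambda_0^{-1}\sum_{a=0}^p\|f_a\|^2\le\Big\|\sum_{a=0}^pf_a\Big\|^2\le\Lambda_0\sum_{a=0}^p\|f_a\|^2, \tag{A1}$$
where $\Lambda_0=\Lambda_0(\tau)$ can be taken nondecreasing, with $\Lambda_0\to1$ as $\tau\to0$.

### 2. The simplex

For a real $r\times r$ matrix $H=\Pi H\Pi$, with Frobenius norm $|H|$, define
$$\mathcal Q(H)=\Big(1-\frac2r\Big)|H|^2+2\sum_iH_{ii}^2-\frac2r\operatorname{tr}H^2 .$$

**Lemma 2.** *Let $r=3$ or $r\ge5$. Then $\mathcal Q(H)\ge|H|^2/5$. Moreover, if $s_i\cdot s_j=\Pi_{ij}$ and $\sum_iV_i=0$, the cubic form $\sum_i(s_i\cdot\xi)^2V_i\cdot\xi$ vanishes only when $V=0$.*

*Proof.* For $r\ge5$ use $\operatorname{tr}H^2\le|H|^2$.

For $r=3$, the symmetric part $H^s$ has zero row sums. Hence $2H^s_{12}=H_{33}-H_{11}-H_{22}$, and similarly for the other entries. It follows that
$$\operatorname{tr}H^2\le|H^s|^2=3\sum_iH_{ii}^2-\tfrac12(\operatorname{tr}H)^2,$$
so $\mathcal Q(H)\ge|H|^2/3$.

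For the second claim put $H_{ij}=V_i\cdot s_j$, so that $|H|\le|V|$. Three times the squared norm of the symmetric tensor of the cubic form equals
$$\sum_{ij}\big(\Pi_{ij}^2V_i\cdot V_j+2\Pi_{ij}H_{ij}H_{ji}\big)=\Big(1-\frac2r\Big)(|V|^2-|H|^2)+\mathcal Q(H).$$
This is at least $|V|^2/5$. ∎

For $r\ge3$, let $\mathcal N$ be a small compact neighborhood of $Z_*$. By continuity, the second claim holds uniformly for the $\hat s_i$ when $Z\in\mathcal N$.

### 3. Drift and noise

Let $k$ index the new variables. These are the $m_n$, the $r-1$ components of $s$ in an orthonormal basis of the range of $\Pi$, and the $v_a,u_a$. We can write $\mathcal TV=\sum_k\psi_k\,V_k\cdot\xi$. The formulas for $\Omega,\upsilon,\Sigma$ hold in these variables with $\psi_k$ in place of $g'(x_i)$.

For a pair write $x=u\cdot\xi$ and $z=v\cdot\xi$. The table defines leading forms $\psi_k^0$ and $D_k^0$.

| Variable | $\psi_k^0$ | $D_k^0$ |
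|---|---|---|
| $m_n$, $n\ge1$ | $g'(B_n\cdot\xi)$ | $-m_n$ |
| $m_0$ | $rg'(0)$ | $-m_0$ |
| $s$ | $-\frac12g'(0)\,\Pi[(s_i\cdot\xi)^2]_i$ | $-s/3$ |
| $v$ | $2g'(x)$ | $-v$ |
| $u$ | $-2g'(x)xz$ | $0$ |

Then $-\sum_k\psi_k^0D_k^0\cdot\xi=\sum_{a=0}^pF_a$, where
$$F_0=\sum_n\psi_n^0\,m_n\cdot\xi-\frac{g'(0)}6\sum_i(s_i\cdot\xi)^3,\qquad F_a=2g'(u_a\cdot\xi)\,v_a\cdot\xi .$$
For each pair,
$$\|F_a\|^2=\frac{\sigma^2}{\alpha}X(1+\lambda b^2).$$

Let $\Omega^0$ be the Gram matrix of the $\psi_k^0$, with all entries between different pairs, or between a pair and the core, set to zero. Put
$$\Upsilon=\Sigma/\alpha,\qquad \Upsilon^0=\sigma^2(\alpha\Omega^0)^{-1}.$$
The norm $|\cdot|_k$ is Euclidean for core variables and is $|\cdot|_u$ for the two variables of a pair.

**Lemma 3.** *Suppose that*
$$\tau\le2L,\qquad X_a,\ X_a^{-1},\ |b_a|,\ |Z|\le L',\qquad Z\in\mathcal N\ \text{ if } r\ge3. \tag{A2}$$
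*For sufficiently small $\rho$, with constants depending also on $L,L'$,*
$$\Big\|e+\sum_aF_a\Big\|=O(\rho\alpha^{-1/2}), \tag{A3}$$
$$\Lambda^{-1}\Upsilon^0\le\Upsilon\le\Lambda\Upsilon^0,\qquad \Lambda=\Lambda_0(\tau)+O(\rho^{1/2}). \tag{A4}$$
*The error $|D_k-D_k^0|_k$ is $O(\rho\alpha^{-1/2})$ for $m_n$, $O(\rho\alpha^{-1/6})$ for $s$, $O(\rho\sqrt\mu)$ for $v$, and $O(\rho)$ for $u$.*

*Proof.* We first show that
$$\Big\|\sum_k\psi_k^0\,V_k\cdot\xi\Big\|^2\asymp\sum_k\|\psi_k^0\|^2|V_k|_k^2 . \tag{A5}$$
By Eq. (A1) and the directness of the sum defining $\mathcal H_0$, we may treat each matched unit, the small units, and each pair separately. A matched unit is immediate.

In the other cases we have a linear form plus a cubic form, multiplied by $g'(x)$ for a pair. The third Hermite component controls the cubic term. For the small units this is Lemma 2. For a pair it is the bound on products of linear forms, applied under $\langle\cdot\rangle_u$. The triangle inequality then controls the linear term, which proves Eq. (A5).

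Under Eq. (A2), the norms $\|\psi_k^0\|$ for $m_n,s,v,u$ are respectively of order
$$1,\qquad \alpha^{-1/3},\qquad (\alpha\mu)^{-1/2},\qquad \alpha^{-1/2}. \tag{A6}$$

Next we estimate the remainders. For a pair,
$$\psi_v=2g'(x)e^{-z^2/2}\cosh(xz),\qquad \psi_u=-2g'(x)e^{-z^2/2}\sinh(xz),$$
and the output is the integral of $\psi_v$ from $0$ to $z$. These three functions equal $\psi_v^0$, $\psi_u^0$ and $F_a$ times factors which differ from one by at most $z^2(1+x^2)e^{|xz|}$. For small $|v|_u$, this bound has tilted $L^8$ norm $O(|v|_u^2)=O(\rho)$.

For the core, Taylor's theorem gives errors in $L^4$. For matched units they are $O(|m_n|)$ in $\psi_n$ and $O(|m_n|^2)$ in the output. For the small units they are $O(\alpha^{-1/3})$ in $\psi_0$, $O(\alpha^{-2/3})$ in $\psi_s$, and $O(\alpha^{-5/6})$ in the output.

This proves Eq. (A3). It also shows that Eq. (A5) holds with $\psi_k$ on the left, and that $\|e-\mathcal TD^0\|=O(\rho\alpha^{-1/2})$. The drift estimates follow from
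$$\mathcal T(D-D^0)=P(e-\mathcal TD^0)$$
together with Eqs. (A5) and (A6).

For the noise, take all $V_k$ in Eq. (A5) parallel to one unit vector orthogonal to the student and teacher. This shows that $\Omega$ agrees, as a quadratic form, with the full Gram matrix of the $\psi_k^0$ up to a factor $1+O(\rho)$. It also shows that both are comparable to their diagonals.

Since $e$ is bounded, $\langle e^4\rangle\le C\|e\|^2=O(1/\alpha)$. The tilted density is at most $\sqrt{1+2U}=O(\alpha\mu)$, so $\langle e^4\rangle_u=O(\rho)$. The Cauchy–Schwarz inequality now gives $\langle e^2\psi_k^2\rangle=O(\rho^{1/2})\|\psi_k^0\|^2$. Hence
$$\sigma^2\Omega\le\upsilon\le(\sigma^2+C\rho^{1/2})\Omega .$$
Together with Eq. (A1), this gives Eq. (A4). ∎

## Appendix B: Asymptotic dynamics

In the first three subsections $\eta=1/\alpha$, a dot denotes $d/dt$ with $t=\ln\alpha$, and the hypotheses of Lemma 3 are in force. Equation (3) then has velocities $\bar W_i=D_i+\frac\kappa2\Upsilon_{ii}J_i$ and noise matrix $\Upsilon$. We write
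$$\iota=\Lambda-1+\tau+\rho .$$

### 1. Equations for the pairs

For one pair define
$$\nu=\Upsilon_{uu},\qquad \chi=\frac{\Upsilon_{uv}-\beta\nu}{\sqrt\mu},\qquad \omega=\frac{\Upsilon_{vv}-2\beta\Upsilon_{uv}+\beta^2\nu}\mu .$$
These are the noise covariances of $(v-\beta u)/\sqrt\mu$ and $u$, with $\beta,\mu$ held fixed. In particular $\chi^2\le\nu\omega$.

The corresponding functions $\sqrt\mu\,\psi_v^0$ and $\psi_u^0+\beta\psi_v^0$ have Gram matrix
$$\frac{\sigma^2X}\alpha\begin{pmatrix}1&(1-\lambda)b\\(1-\lambda)b&\lambda+(1-2\lambda+3\lambda^2)b^2\end{pmatrix}.$$
Inverting it gives the values for $\Upsilon^0$:
$$\nu^0=\frac1{\lambda X(1+2\lambda b^2)},\qquad \chi^0=-(1-\lambda)b\nu^0,\qquad \omega^0=\big[\lambda+(1-2\lambda+3\lambda^2)b^2\big]\nu^0 . \tag{B1}$$

The units $v\pm u$ have diagonal noise entries $\nu+\Upsilon_{vv}\pm2\Upsilon_{uv}$. Therefore
$$\begin{aligned}
\bar W_u&=D_u+\tfrac\kappa2(\nu+\Upsilon_{vv})u+\kappa\Upsilon_{uv}v,\\
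\bar W_v&=D_v+\tfrac\kappa2(\nu+\Upsilon_{vv})v+\kappa\Upsilon_{uv}u .
\end{aligned} \tag{B2}$$
Here $\Upsilon_{vv}=O(\mu)$ and $\Upsilon_{uv}=\sqrt\mu(\chi+b\nu)$. By Lemma 3, with errors measured in $|\cdot|_u$,
$$\bar W_u=\tfrac\kappa2\nu u+O(\rho),\qquad \bar W_v=(\tfrac\kappa2\nu-1)v+\kappa\sqrt\mu(\chi+b\nu)u+O(\rho\sqrt\mu).$$

Equation (3) gives the exact relations
$$\dot U=2u\cdot\bar W_u+\nu,\qquad \dot\mu=2v^\perp\cdot(\bar W_v-\beta\bar W_u)+\mu\omega,$$
$$U\dot\beta=u\cdot(\bar W_v-\beta\bar W_u)+v^\perp\cdot\bar W_u+\sqrt\mu\,\chi .$$
Substituting, and using $U\ge1/\tau$, we obtain
$$\dot U/U=(\kappa+1/U)\nu+O(\rho), \tag{B3}$$
$$\dot\mu/\mu=-2+\kappa\nu+\omega+O(\rho), \tag{B4}$$
$$\dot b=(\kappa+1/U)\chi+\tfrac12(\kappa\nu-\omega)b+O(\rho), \tag{B5}$$
$$\dot X/X=-1+\omega+\Big[\kappa(1-\lambda)-\frac1{1+2U}\Big]\nu+O(\rho). \tag{B6}$$

We also need an equation for $\tau$. Let $G$ be the Gram matrix of the components of the $u_a$ orthogonal to the teacher. Then $\tau=\operatorname{tr}G^{-1}$ and $\dot\tau=-\operatorname{tr}(G^{-2}\dot G)$.

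Write $\bar W_{u_a}=\theta_au_a+V_a$, with $\theta_a\ge-C\rho$ and $|V_a|=O(\rho)$. The first terms contribute $-2\sum_a\theta_a(G^{-1})_{aa}\le C\rho\tau$ to $\dot\tau$. The second terms contribute $O(\rho\tau^{3/2})$. The noise matrix of the $u_a$ is at least $\Lambda^{-1}\operatorname{diag}(\nu_a^0)$, and $\operatorname{tr}G^{-2}\ge\tau^2/p$. Hence
$$\dot\tau\le-\frac{\min_a\nu_a^0}{p\Lambda}\tau^2+O(\rho\tau). \tag{B7}$$

### 2. Equations for the core

Let $\hat\Omega$ be the Gram matrix of the core functions $\psi_k^0$, with $\hat s$ in place of $s$. By Lemma 3, the rescaled variables have noise matrix $\hat\Upsilon=\sigma^2\hat\Omega^{-1}$, up to $O(\iota)$. Up to the same order, their velocities are
$$-\frac12\hat m_n\quad(n\ge1),\qquad -\frac12\hat m_0+\frac\kappa{2r}\sum_i\hat\Upsilon_{s_is_i}\hat s_i,\qquad -\frac16\hat s_i .$$
All other terms containing $\kappa$ are $O(\alpha^{-1/3})$ after rescaling. Thus
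$$\dot Z=\Phi(Z)+O(\iota) \tag{B8}$$
for a smooth autonomous field $\Phi$. For $r\le1$, this field is affine and contracts to $Z_*$ at the rates $1/2$ and $1$.

Now let $r\ge3$. Order the overlaps as
$$\hat s\cdot B,\qquad S=\hat s\cdot\hat s,\qquad \hat m\cdot B,\qquad \hat m\cdot\hat s,\qquad \hat m\cdot\hat m .$$
Since $\hat\Omega$ depends only on the first two groups, the Jacobian of $\Phi$ is block triangular. Its diagonal blocks are $-\frac16,\ \mathcal L,\ -\frac12,\ -\frac23,\ -1$, where $\mathcal L$ remains to be found.

When $\hat s\cdot B=0$, projecting $(\hat s_i\cdot\xi)^2$ away from the constant and the $g'(B_n\cdot\xi)$ simply subtracts its mean. Taking the Schur complement in $\hat\Omega$ therefore gives
$$\Phi_S=-\frac13S+\pi\sigma^2\big[\Pi(S\circ S)\Pi\big]^{-1}.$$
Here $\circ$ is the entrywise product, and the inverse is taken on the range of $\Pi$.

Since $\Pi(\Pi\circ\Pi)\Pi=(1-2/r)\Pi$, this vanishes at $S=\gamma\Pi$. At that point the functions $\psi_s^0$ are orthogonal to the other core functions, and $\sum_i\hat\Upsilon_{s_is_i}\hat s_i=0$. Hence $\Phi(Z_*)=0$.

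For symmetric $H=\Pi H\Pi$, linearization gives
$$\mathcal LH=-\frac13H-\frac{2\,\Pi(\Pi\circ H)\Pi}{3(1-2/r)},\qquad \operatorname{tr}(H\,\mathcal LH)=-\frac{\mathcal Q(H)}{3(1-2/r)} .$$
By Lemma 2, every eigenvalue of the Jacobian has negative real part. There is consequently a positive definite quadratic form $\mathcal V$ in $Z-Z_*$ such that
$$\dot{\mathcal V}\le-c\mathcal V+C\iota^2 \tag{B9}$$
near $Z_*$. We take $\mathcal N$ to be a small sublevel set of $\mathcal V$.

### 3. Proof of Theorem 1

Put $t_0=\ln\alpha_0$. Follow the solution for as long as Eq. (A2) holds and
$$\rho\le\rho_0,\qquad \int_{t_0}^t\rho\,dt'\le\rho_0 .$$
We will choose $L'$ in terms of $L$, then $\rho_0$, and finally $\varepsilon$, so that none of these bounds is reached. If $p=0$, the statements about pairs are void.

*Step 1: upper bounds.* For small $\rho_0$, Eq. (B7) gives $\tau\le\frac32\tau(t_0)$. Also $\lambda\ge1/(2L+2)$. Equations (A4) and (B1) then give
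$$\nu\asymp\frac1Y,\qquad \omega\asymp\frac1X,\qquad\text{where } Y=X(1+b^2).$$
These constants depend on $L$ but not on $L'$. The same is true of all constants in Steps 1 and 2, since $\rho_0$ can be chosen to make the $O(\rho)$ terms small.

In the derivative of $Xb^2$, computed from Eqs. (B5) and (B6), the terms containing $\omega$ cancel. The quantities $X\omega$, $Y\nu$ and $X|b\chi|$ are bounded. Thus $\dot Y\le-Y+C$, so $Y\le C$.

It follows that $\nu^0\ge c$. Equation (B7) becomes $d(1/\tau)/dt\ge c-O(\rho)/\tau$, whence
$$\tau(t)\le\frac C{1+t-t_0}. \tag{B10}$$

*Step 2: a lower bound for $X$.* Since $\nu\le C\omega$, there is a constant $U_1\ge1$ such that $\nu/(1+2U)\le\omega/2$ whenever $U\ge U_1$. For $U<U_1$, Eq. (B3) gives $\nu/(1+2U)\le\dot U/U+1$.

By Eq. (B6), the function $\tilde X=X\min(U,U_1)$ therefore satisfies
$$\frac d{dt}\ln\tilde X\ge-3+\frac\omega2\ge-3+\frac c{\tilde X}$$
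almost everywhere. Thus $X\ge c$, and Step 1 gives $|b|\le C$.

For $r\le1$ we also have $d|\hat m_n|^2/dt\le-|\hat m_n|^2+C$, which bounds $Z$. We now fix $L'$ larger than all the bounds obtained.

*Step 3: decay of $\rho$.* Since $|\lambda-\frac12|\le1/U\le\tau$, Eqs. (A4) and (B1) reduce the pair equations to
$$\begin{aligned}
\dot b&=-\tfrac12\omega b+O(\iota),\\
\dot X&=-X+1+\kappa+O(b^2+\iota),\\
\dot\mu/\mu&=-2+(1+2\kappa)/X+O(b^2+\iota),
\end{aligned} \tag{B11}$$
where $\omega\ge c$.

By Eq. (B10), we can make $\iota$ as small as we wish after a bounded time by taking $\rho_0$ small. After a further bounded time, $b$ is close to $0$ and $X$ is close to $1+\kappa$. At these values the last right-hand side has leading term $-1/(1+\kappa)$.

Hence there is a $t_1$, independent of $\varepsilon$, such that $\dot\mu/\mu\le-1/(2+2\kappa)$ for $t\ge t_0+t_1$. Before that time $\dot\mu/\mu\le C$. Consequently
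$$\rho(t)\le C\varepsilon\,e^{-c(t-t_0)}. \tag{B12}$$
For small $\varepsilon$, both $\rho$ and its integral stay below $\rho_0/2$.

If $r\ge3$, then also $\tau\le\frac32\varepsilon$. Thus $\iota$ is uniformly small, and Eq. (B9) keeps $Z$ in the interior of $\mathcal N$.

*Step 4: global existence.* On a bounded time interval, the weights are bounded by Eq. (B3). Equations (A5) and (A6) show that $A$ and $\Omega$ are uniformly invertible there. Hence the velocities are bounded and $\Upsilon\ge cI$.

The least eigenvalue $\ell$ of $Q-RT^{-1}R^{\mathsf T}$ then satisfies $\dot\ell\ge c-C\sqrt\ell$ almost everywhere, so it cannot reach zero. The solution stays in the state space and reaches none of the imposed bounds. It therefore exists for all time.

*Step 5: limits.* Equations (B10) and (B12) give $\iota\to0$. By Eqs. (B8), (B9) and (B11),
$$Z\to Z_*,\qquad b_a\to0,\qquad X_a\to1+\kappa .$$
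Thus $\alpha\|F_a\|^2\to(1+\kappa)\sigma^2$ for each pair.

At $Z_*$, the two sums in $F_0$ are orthogonal. The first contributes $\sigma^2\operatorname{tr}(\Omega_*\Omega_*^{-1})$ to $\alpha\|F_0\|^2$. This is $M\sigma^2$ if $r=0$ and $(M+1)\sigma^2$ otherwise. For $r\ge3$, the second is a pure third-order Hermite polynomial, because $\sum_i|\hat s_i|^2\hat s_i=0$. It contributes
$$\frac{g'(0)^2}6\gamma^3\sum_{ij}\Pi_{ij}^3=\frac{\gamma^3}{3\pi}\Big(1-\frac2r\Big)(r-1)=(r-1)\sigma^2 .$$
By Eqs. (A1) and (A3),
$$2\alpha\epsilon_g\to\sigma^2\big[M+r+(1+\kappa)p\big],$$
which is Eq. (7).

Finally, $\nu\to2/(1+\kappa)$. For $\kappa>0$, Eq. (B3) gives $\ln U/t\to2\kappa/(1+\kappa)$. For $\kappa=0$ it reads $\dot U=\nu+O(\rho U)$. Equation (B12) and Gronwall's inequality give $U=O(t)$, and then $\dot U\to2$. A paired unit has $Q_{ii}=(1\pm\beta)^2U+\mu\sim U$, which proves Eq. (8). ∎

### 4. Proof of Theorem 2

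Suppose that, under some schedule, the overlaps converge to those of a paired minimum. Put
$$\delta^2=\sum_n|m_n|^2+\sum_a|v_a|^2,$$
so that $\delta\to0$. Eventually $\tau$ and the $U_a$ are bounded, and every norm $|\cdot|_k$ is comparable to the Euclidean norm.

For $r\le1$, the proof of Eq. (A5) uses only the bound on $\tau$. The Taylor estimates following it give relative errors $O(\delta)$ in the $\psi_k$, and $\|e-\mathcal TD^0\|=O(\delta^2)$. Now $\|\psi_u^0\|\asymp|v|$ for each pair, while all other $\|\psi_k^0\|$ are of order one. Hence
$$\epsilon_g\asymp\delta^2,\qquad |D_u|\le C\delta^2/|v|,$$
and $|D_k-D_k^0|=O(\delta^2)$ for the other variables.

Because $e$ is bounded, $\sigma^2\Omega\le\upsilon\le C\Omega$. Thus $\Sigma_{uu}\asymp|v|^{-2}$, $|\Sigma_{uv}|\le C/|v|$, and the remaining diagonal entries of $\Sigma$ are bounded.

Substitute these estimates into Eq. (3), grouping the terms as in Eq. (B2). For large $\alpha$ and any one pair, we obtain
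$$\frac{d\delta^2}{d\alpha}=-(2+O(\delta))\eta\delta^2+O(\eta^2), \tag{B13}$$
$$\frac{dU}{d\alpha}\ge c\frac{\eta^2}{|v|^2}-C\frac{\eta\delta^2}{|v|}\ge\frac c2\frac{\eta^2}{\delta^2}-C'\delta^4 . \tag{B14}$$

Assume that $\epsilon_g=O(1/\alpha)$. Then $\delta^4$ is integrable. Since $U$ is bounded, Eq. (B14) implies $\int^\infty\eta^2\delta^{-2}\,d\alpha<\infty$. By the Cauchy–Schwarz inequality,
$$\int^\alpha\eta\le\Big(\int^\alpha\frac{\eta^2}{\delta^2}\Big)^{1/2}\Big(\int^\alpha\delta^2\Big)^{1/2}=O(\sqrt{\ln\alpha}).$$
Dividing Eq. (B13) by $\delta^2$ and integrating gives $\ln(1/\delta)=O(\sqrt{\ln\alpha})$. This contradicts $\delta^2=O(1/\alpha)$ and proves the first claim.

For $\eta=1/\alpha$, Eq. (B13) eventually gives
$$\frac{d\delta^2}{d\alpha}\le-\frac{3\delta^2}{2\alpha}+\frac C{\alpha^2}.$$
Thus $\delta^2=O(1/\alpha)$, and the second claim follows from the first. ∎
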